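# Tight Chebyshev And Symmetric Strangle Bounds For I.I.D. Sums At Three Or More Standard Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the centered sum of $n$ independent, identically distributed (i.i.d.) random variables with variance $\sigma^2$, and let $t\ge 3\sigma\sqrt n$. For every $n$, we find **tight closed form upper bounds** on the three-piece linear expectation $E[\max(0,|S|-t/2)]$ and on the probability $P(|S|\ge t)$. One three point distribution is the unique maximizer of both. In this range of $t$, the second bound settles a problem that goes back to Robbins (1948). If the summands are independent with given variances but not identically distributed, we show that both tight bounds are NP-hard to compute. The results are applied to strangle options.

## 1 Introduction

A random variable $X$ with mean $\mu$ and variance $\sigma^2$ satisfies, for $t\ge\sigma$:

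$$E[\max(0,|X-\mu|-t/2)]\le\frac{\sigma^2}{2t},\qquad P(|X-\mu|\ge t)\le\frac{\sigma^2}{t^2}. \tag{1}$$

The first inequality is the symmetric case of the three-piece bound of Natarajan and Zhou [10]. The second is Chebyshev's inequality. Both are attained by:

$$X=\begin{cases}\mu-t & w.p.\quad \sigma^2/(2t^2),\\ \mu & w.p.\quad 1-\sigma^2/t^2,\\ \mu+t & w.p.\quad \sigma^2/(2t^2).\end{cases} \tag{2}$$

These bounds are often applied to an i.i.d. sum, such as a sample total or a price change over several periods. They are then no longer tight. Robbins [11] considered the best constant in Chebyshev's inequality for such a sum. He showed that it is strictly smaller than the classical one for large $t$, although the ratio tends to one. To our knowledge, its value in the range studied here has not been determined for any $n\ge2$.

The difficulty is that the objective is nonlinear in the unknown distribution, so the usual duality argument does not apply. Hoeffding [3] reduced moment problems for independent summands to distributions with few support points, but his reduction does not keep the distributions identical. For identical distributions, Hoeffding and Shrikhande [4] gave a reduction for two summands and Mattner [9] gave a multiplier rule. Kharitenko et al. [6] develop relaxations for related Wasserstein models. Li and Prokhorov [7] study two point distributions for one-sided tails of sums and for the two-piece function of Scarf [12] and Lo [8].

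We show that if $t$ is at least three standard deviations of the sum, then (2) remains extremal for every $n$, with the same support points. This gives the exact mean-variance multiplier for symmetric confidence intervals about a sample mean, at all levels of 90% and above. Without identical distributions, the best choice of skewness for the summands encodes a number partitioning problem.

Our proofs round each summand to three points and show that the rounding error costs more than it gains. This is in the spirit of the stability theorem of Friedgut, Kalai and Naor [1]. We also measure the distance from a lattice by a characteristic function, a classical device (cf. Halász [2]).

## 2 New Mean-Variance Bounds For I.I.D. Sums

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and variance $\sigma^2>0$, and let $S=\sum_i(X_i-\mu)$. The case $n=1$ is covered by (1).

**Assumption 1** *Let $n\ge2$ and $t\ge3\sigma\sqrt n$, so that $\lambda=n\sigma^2/t^2\le1/9$.*

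Some restriction on $t$ is needed. For $n=2$ and $t=2\sigma$, the two point distribution on $\mu\pm\sigma$ violates both bounds below. We do not determine the tight bounds for $t<3\sigma\sqrt n$.

**Theorem 1** *Define:*

$$V_n(x)=\sum_{k=1}^n(-1)^{k-1}\binom nk\binom{2k}k\Big(\frac{x}{2n}\Big)^k,\qquad W_n(x)=\sum_{k=1}^n\frac{(-1)^{k-1}}{2k-1}\binom nk\binom{2k}k\Big(\frac{x}{2n}\Big)^k.$$

*Under Assumption 1:*

**(a)** $E[\max(0,|S|-t/2)]\le \dfrac t2\,W_n(\lambda)$.

**(b)** $P(|S|\ge t)\le V_n(\lambda)$.

*In each case, equality holds if and only if $X_1$ has the distribution (2).*

**Proof:**

We normalize to $\mu=0$ and $t=1$. Write $V=V_n$, $W=W_n$ and $\eta=(n-1)/n$. For an event $A$, write $E[Y;A]=E[Y1_A]$.

**The three point distribution**

Let $T_x$ be a sum of $n$ independent steps that equal $\pm1$ with probability $x/(2n)$ each, and $0$ otherwise. One step has characteristic function $\varphi=1-x(1-\cos\omega)/n$. Fejér's identity states that $|k|=\frac1\pi\int_0^\pi\frac{1-\cos k\omega}{1-\cos\omega}\,d\omega$ for integers $k$. Together with the binomial theorem, it gives:

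$$P(T_x\ne0)=\frac1\pi\int_0^\pi(1-\varphi^n)\,d\omega=V(x),$$

$$E[\max(0,2|T_x|-1)]=\frac1\pi\int_0^\pi(1-\varphi^n)\frac{1+\cos\omega}{1-\cos\omega}\,d\omega=W(x).$$

Thus (2) attains both bounds. We will show that any distribution that does at least as well equals (2).

Let $0\le x\le1/4$. The averages of $(1-\cos\omega)^2$ and $(1-\cos\omega)^3$ are $3/2$ and $5/2$. Differentiating and using the first and second order Taylor bounds on $\varphi^{n-1}$, we get:

$$1-\tfrac32\eta x\le V'(x)\le1-\tfrac32\eta x+\tfrac54\eta x^2\le1-\tfrac{19}{16}\eta x. \tag{3}$$

Likewise, $W'(x)$ is the probability that a sum of $n-1$ steps lies in $\{0,1\}$. The two series show that $W=2xW'-V$. The function $L(x)=x-W(x)$ therefore satisfies:

$$L(0)=L'(0)=0,\qquad L''=\frac\eta\pi\int_0^\pi\varphi^{n-2}\sin^2\omega\,d\omega\le\frac12,\qquad L=2xL'-x+V. \tag{4}$$

**Rounding the summands**

Let $N_i=\operatorname{sgn}(X_i)$ if $|X_i|>2/3$, and $N_i=0$ otherwise. Put $e_i=X_i-N_i$, $N=\sum_iN_i$, $p_\pm=P(N_1=\pm1)$ and $q=P(N_1=0)$. Define:

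$$\begin{aligned}
&\rho=n(p_++p_-),&&s=n(p_+-p_-),\\
&u=nE[N_1e_1],&&b=nE[e_1;N_1\ne0],&&w=nE[e_1^2;N_1\ne0],\\
&m=nE[X_1;N_1=0],\quad&&v=nE[X_1^2;N_1=0].
\end{aligned}$$

The moment conditions become:

$$\lambda=\rho+2u+v+w,\qquad s+b+m=0. \tag{5}$$

The Cauchy-Schwarz and Minkowski inequalities give:

$$u^2\le\rho w,\qquad b^2\le\rho w,\qquad\sqrt\rho\le\sqrt\lambda+\sqrt w. \tag{6}$$

The threshold $2/3$ gives:

$$u\ge-\rho/3,\qquad\rho\le\tfrac94(\lambda-v)\le\tfrac14,\qquad|m|\le\tfrac32(\lambda-v). \tag{7}$$

In particular, $0\le\rho+2u\le\lambda$.

We next compare $N$ with the symmetric sum $T_\rho$. Let $P_k=P(N-N_1=k)$. For fixed $q$, both $P(N=0)$ and $P_0$ are polynomials in $y=p_+p_-$ with nonnegative coefficients. The multinomial formula gives $\frac{d}{dy}P(N=0)=n(n-1)\beta(y)$ and $P_{\pm1}=(n-1)p_\pm\beta(y)$, where:

$$\beta(y)=\sum_{0\le 2j\le n-2}\frac{(n-2)!}{j!\,(j+1)!\,(n-2-2j)!}\,y^jq^{n-2-2j}.$$

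Here $\beta\ge q^{n-2}\ge1-\rho$. Also $\beta\le1$, since it is at most the probability that $n-2$ steps sum to zero. Making $p_+$ and $p_-$ equal increases $y$ by $s^2/(4n^2)$. Hence:

$$(1-\rho)\eta s^2/4\le P(N\ne0)-V(\rho)\le\eta s^2/4, \tag{8}$$

$$P_1-P_{-1}=\beta\eta s,\qquad 1-P_0-\tfrac12(P_1+P_{-1})\ge L'(\rho). \tag{9}$$

**Part (a): The three-piece linear function**

Let $\ell(x)=x^2-\max(0,2|x|-1)$, which is the squared distance from $x$ to $\{-1,0,1\}$. Suppose that:

$$\delta:=E[\ell(S)]\le L(\lambda).$$

By (4), $\delta\le\lambda^2/4\le1/324$.

*Step 1: We may assume $|X_1|\le4/3$.* Let $g=g(S)$ be a point of $\{-1,0,1\}$ nearest to $S$, so that $E[(S-g)^2]=\delta$. The variables $Y_i=E[g\mid X_i]-E[g]$ are i.i.d. with mean zero. Define $h\ge0$ by $nE[Y_1^2]=h^2\lambda$. Then:

$$h\lambda\ge nE[X_1Y_1]=E[gS]\ge\lambda-\sqrt{\lambda\delta}\ge\tfrac56\lambda. \tag{10}$$

Since $|E[g]|\le\sqrt\delta\le1/18$, we have $|Y_1/h|\le19/15<4/3$.

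The sum $S'=\sum_iY_i/h$ has variance $\lambda$, and $E[gS']=h\lambda\ge E[gS]$. Moreover, $\max(0,2|x|-1)\ge2gx-g^2$ for all $x$, with equality at $x=S$. So $Y_1/h$ does at least as well as $X_1$. If $Y_1/h$ has the distribution (2), then the first inequality in (10) must be an equality, and $X_1=Y_1/h$. We may therefore replace $X_1$ by $Y_1/h$.

*Step 2: A lower bound on $\delta$.* Let $\|x\|$ be the distance from $x$ to the integers, and let $U(k)=k-\operatorname{sgn}(k)$. For every integer $k$:

$$\ell(x)\ge\|x\|^2+2U(k)x-(k^2-1)^+. \tag{11}$$

This is clear for $k=0$, and by symmetry it suffices to check $k\ge1$. The last two terms then equal $(x-1)^2-(x-k)^2$. This is nonpositive for $x<1/2$. For $x\ge1/2$, use $\ell(x)=(x-1)^2$ and $\|x\|\le|x-k|$.

The increment $U(k+1)-U(k)$ is $0$ for $k\in\{-1,0\}$ and $1$ otherwise. Since $E[X_1]=0$, we get from (9):

$$\begin{aligned}2E[U(N)S]&=2nE[X_1;N_1=1](1-P_0-P_{-1})+2nE[-X_1;N_1=-1](1-P_0-P_1)\\&\ge2(\rho+u)L'(\rho)+(s+b)\beta\eta s.\end{aligned}$$

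Also, $E[(N^2-1)^+]=\rho+\eta s^2-P(N\ne0)$. Put $D=E[\|S\|^2]$ and apply (11) with $x=S$ and $k=N$. Using (4) and (8):

$$\delta\ge D+L(\rho)+2uL'(\rho)+\eta\left[\tfrac14(1-5\rho)s^2-|sb|\right].$$

On the other hand, (4) and (5) give:

$$L(\lambda)\le L(\rho+2u)+\frac\lambda2(v+w)\le L(\rho)+2uL'(\rho)+u^2+\frac{v+w}{18}.$$

Since $\delta\le L(\lambda)$, we conclude that:

$$D\le u^2+\frac{v+w}{18}+\eta|sb|-\frac\eta4(1-5\rho)s^2. \tag{12}$$

*Step 3: The rounding error is controlled by $D$.* Write $z=E[\exp(2\pi iX_1)]=|z|\exp(i\psi)$ with $|\psi|\le\pi$. Since $D\le\delta$:

$$1-\operatorname{Re}(z^n)=2E[\sin^2\pi S]\le2\pi^2D<0.061.$$

In particular, $|z|^2>0.939$. The elementary bound $\sin y\ge y(\pi-y)/\pi$ for $y\ge0$ gives:

$$\left|x-\frac{\sin2\pi x}{2\pi}\right|\le2x^2. \tag{13}$$

Hence $|\operatorname{Im}z|\le4\pi\lambda/n<1.4/n$. Also, $\operatorname{Re}z\ge1-2\pi^2\lambda/n>-0.1$. Together with the bound on $|z|$, these force $\operatorname{Re}z>0$.

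It follows that $|\psi|\le\frac\pi2|\sin\psi|<\pi/n$. As $\cos n\psi>0$, in fact $|n\psi|<\pi/2$. Therefore:

$$-n\ln|z|+\tfrac12n^2\psi^2\le-\ln\operatorname{Re}(z^n)\le2\pi^2\Delta,\qquad\text{where }\Delta=1.04D<0.00321.$$

Define $\alpha=nE[\sin^2\pi X_1]/\pi^2$ and $\gamma=nE[\sin2\pi X_1]/(2\pi)$. Then $2\pi^2\alpha=n(1-\operatorname{Re}z)\le-n\ln|z|+n\psi^2/2$ and $|\gamma|\le n|\psi|/(2\pi)$. This yields:

$$\alpha+\eta\gamma^2\le\Delta. \tag{14}$$

We have $|e_1|\le2/3$ when $N_1=0$, and by Step 1, $|e_1|\le1/3$ otherwise. Since $\sin(y)/y$ decreases on $[0,\pi]$:

$$v+4w\le\frac{16\pi^2}{27}\alpha\le5.85\alpha.$$

Thus $w<0.0047$, and (6) gives $\rho<1/6$. So the last term in (12) can be dropped, and:

$$u^2+\frac{v+w}{18}\le\frac{v+4w}{18}\le0.325\Delta,\qquad|b|\le\sqrt{w/6}\le\tfrac12\sqrt\Delta.$$

Since $s=-nE[e_1]$, applying (13) to $e_1$ gives:

$$|s|\le|\gamma|+2(v+w)\le|\gamma|+11.7\alpha\le|\gamma|+\tfrac23\sqrt\alpha.$$

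By (14), $\sqrt\eta\,|s|\le\sqrt{13\Delta/9}$. Substituting into (12):

$$D\le(0.325+0.601)\Delta\le0.97D.$$

Hence $D=0$, and so $v=w=0$. Thus $X_1$ takes values in $\{-1,0,1\}$, and the moment conditions identify it as (2).

**Part (b): The tail probability**

Suppose that $P(|S|\ge1)\ge V(\lambda)$. By (3):

$$E[S^2-1_{\{|S|\ge1\}}]\le\lambda-V(\lambda)\le\tfrac34\eta\lambda^2\le\frac\eta{108}. \tag{15}$$

The integrand on the left is nonnegative. Let $M=\sum_i|N_i|$ and $R=v+m^2$.

*Step 1: $R<1/64$.* We expand the moments on the event $M=0$. Here $|X_i|\le2/3$, and $q\ge\eta$ by (7). This gives:

$$E[S^2;M=0]=q^{n-1}v+\eta q^{n-2}m^2,$$

$$E[S^4;M=0]\le\tfrac49q^{n-1}v+\eta q^{n-2}\left(\tfrac83v|m|+3v^2+6vm^2+m^4\right).$$

By (7), we have $\frac83|m|\le\frac49-4v$, $\;6v+m^2<1$ and $q^{n-2}\ge1-\rho\ge\frac34+\frac94v$. Since $1_{\{|S|\ge1\}}\le S^4$, inequality (15) implies:

$$\left(\tfrac34+\tfrac94v\right)v\left(\tfrac19+v\right)\le\tfrac1{108}.$$

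Hence $v<1/16$, and so $R\le v+\frac94(\frac19-v)^2<0.068$.

To sharpen this, let $Q=\sum_iX_i^2$ and:

$$J=\Big(\sum_{i\ne j}X_iX_j\Big)^2+\sum_{i\ne j}X_i^2X_j^2.$$

If $M=0$ and $|S|\ge1$, then:

$$J\ge((1-Q)^+)^2+Q^2-\tfrac49Q\ge\tfrac{41}{162}>\tfrac14.$$

Expanding as before:

$$P(M=0,|S|\ge1)\le4E[J;M=0]\le4\eta q^{n-2}(3v^2+4vm^2+m^4)=4\eta q^{n-2}R(3v+m^2). \tag{16}$$

Now (15) gives $R(1-12R)\le1/81$. This concave function exceeds $1/81$ at both $R=1/64$ and $R=0.068$. Therefore $R<1/64$.

*Step 2: A pointwise majorant.* When $M=1$, let $Z$ be the sum of the $n-1$ variables with $N_i=0$. For every $\theta\in[0,2]$:

$$1_{\{|S|\ge1\}}\le1_{\{N\ne0\}}+1_{\{M=0,|S|\ge1\}}+1_{\{M=1\}}\left[\theta(NS-1)+3Z^2\right]+1_{\{N=0,M\ge2\}}S^2. \tag{17}$$

Only the case $M=1$ needs checking, and we may take $N=1$. The inequality is clear if $S\ge1$. Otherwise, the right side is at least:

$$2S-1+3Z^2\ge3(Z+\tfrac13)^2.$$

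This is nonnegative. If $S\le-1$, then $Z<-5/3$ and it exceeds one.

We now take expectations in (17). The first term is bounded by (8). By (16) and Step 1:

$$P(M=0,|S|\ge1)\le\frac\eta{16}(3v+m^2). \tag{18}$$

Independence gives:

$$E[NS-1;M=1]=q^{n-1}u+\eta q^{n-2}sm. \tag{19}$$

By (6), $\rho\le\frac32\lambda+3w\le\frac16+3w$, and so:

$$3E[Z^2;M=1]\le3\eta\rho R\le\frac\eta2(v+m^2)+\frac9{64}w. \tag{20}$$

In the last term of (17), we have $S=\sum_ie_i$, and some ordered pair $(i,j)$ has $N_i=1$ and $N_j=-1$. Let $A=\{N_1=1,N_2=-1\}$. Then $n^2P(A)\le\rho^2/4\le1/64$, and:

$$n^2E[(e_1+e_2)^2;A]\le\frac{n^2}2E[(|X_1|-|X_2|)^2;N_1N_2\ne0]=\rho w-u^2.$$

The sum $e_3+\dots+e_n$ is independent of $A$ and has second moment at most $v+w+s^2$. Summing over pairs and using $(x+y)^2\le\frac54x^2+5y^2$:

$$E[S^2;N=0,M\ge2]\le\frac{5\eta}4(\rho w-u^2)+\frac{5\eta}{64}(v+w+s^2). \tag{21}$$

*Step 3: The choice of $\theta$.* Let $\kappa$ be the average of $V'$ between $\rho$ and $\rho+2u$, with $\kappa=V'(\rho)$ if $u=0$. Choose:

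$$\theta=2\min(1,\kappa/q^{n-1}).$$

By (3), $\kappa\ge5/8$. Hence $k=\theta q^{n-2}$ lies in $[1,2]$. We claim that:

$$V(\rho)+\theta q^{n-1}u=V(\rho+2u)-2u(\kappa-q^{n-1})^+\le V(\lambda)-\tfrac56(v+w)+\tfrac54\eta u^2. \tag{22}$$

By (3) and (5), $V(\rho+2u)\le V(\lambda)-\frac56(v+w)$. This proves the claim if $u\ge0$. If $u<0$, it follows from (3), $q^{n-1}\ge1-\eta\rho$ and $\rho\ge3|u|$, which give:

$$\kappa-q^{n-1}\le\eta\left[\rho-\tfrac{19}{16}(\rho-|u|)\right]\le\tfrac58\eta|u|.$$

Insert (8) and (18)–(22) into (17). The terms in $u^2$ cancel. With $\rho\le1/4$, we obtain:

$$P(|S|\ge1)\le V(\lambda)-\tfrac56(v+w)+\tfrac{49}{64}v+\tfrac{34}{64}w+\eta\left[\tfrac{21}{64}s^2+ksm+\tfrac{36}{64}m^2\right].$$

Since $(2-k)^2\le1<4\cdot\frac{43}{64}\cdot\frac{28}{64}$, the bracket is at most $(s+m)^2=b^2\le w/4$. Therefore:

$$P(|S|\ge1)\le V(\lambda)-\tfrac5{96}(v+w).$$

Hence $v=w=0$, and $X_1$ again has the distribution (2). ■

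## 3 Summands With Different Distributions

Now let $X_1,\dots,X_n$ be independent with mean zero and variances $p_1,\dots,p_n>0$. Put $S=\sum_iX_i$ and $\lambda=\sum_ip_i$. Over all such distributions, define:

$$Z_1=\sup E[\max(0,2|S|-1)],\qquad Z_3=\sup P(|S|\ge1).$$

**Theorem 2** *For $c\in\{1,3\}$, as $\lambda\to0$:*

$$Z_c=\lambda-\frac c4\Big(\lambda^2-2\sum_ip_i^2\Big)-\frac14\min_{|d_i|\le p_i}\Big[(4+c)\Big(\sum_id_i\Big)^2+c\sum_i(p_i^2-d_i^2)\Big]+O(\lambda^{5/2}). \tag{23}$$

*The implied constant is absolute. Given rational variances and an additive accuracy, all encoded in binary, computing either $Z_1$ or $Z_3$ to that accuracy is NP-hard.*

**Proof:**

Let $\ell(x)$ be $x^2$ minus the relevant payoff, so that $Z_c=\lambda-\inf E[\ell(S)]$. In both cases, $\ell(\pm1)=0$, $\ell(\pm2)=c$, and:

$$x^2\ge\ell(x)\ge\operatorname{dist}(x,\{-1,0,1\})^2\ge x^2-2x^4,\qquad\ell(\pm2+y)\ge c-4|y|.$$

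Define:

$$G(p,d)=\Big(\sum_id_i\Big)^2+\frac c2\sum_{i<j}(p_ip_j+d_id_j).$$

Then (23) states that $\inf E[\ell(S)]=\min_{|d_i|\le p_i}G(p,d)+O(\lambda^{5/2})$.

**Upper bound on the infimum**

Fix $d$ with $|d_i|\le p_i$. For $|a|\le2\lambda$, let $B_i$ equal $\pm1-a$ with probability $k_i(p_i\pm d_i)/2$, and zero otherwise. For small $\lambda$, a unique $k_i\in[1/2,2]$ makes $\operatorname{Var}(B_i)=p_i$. It is continuous in $a$ and equals $1+O(\lambda)$.

Since $|\sum_iE[B_i]|<2\lambda$, the intermediate value theorem provides an $a$ with $a=-\sum_iE[B_i]$. It satisfies $a=-\sum_id_i+O(\lambda^2)$. Take $X_i=B_i-E[B_i]$, so that $S=a+\sum_iB_i$.

If no $B_i$ is nonzero, then $S=a$. If one is nonzero, then $S=\pm1$. If two are nonzero, then $S=\pm2-a$ when their signs agree and $S=-a$ otherwise. The remaining outcomes contribute $O(\lambda^3)$ to $E[S^2]$. Thus $E[\ell(S)]=G(p,d)+O(\lambda^3)$.

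**Lower bound on the infimum**

By the case $d=0$ above, we may assume $E[\ell(S)]\le\lambda^2$. Call $X_i$ *large* if $|X_i|>1/2$. Define:

$$\begin{aligned}
&r_i=P(X_i\text{ large}),&&d_i=E[\operatorname{sgn}X_i;X_i\text{ large}],\\
&m_i=E[X_i\mid X_i\text{ not large}],&&v=\sum_i\operatorname{Var}(X_i\mid X_i\text{ not large}),\\
&w=\sum_iE[(|X_i|-1)^2;X_i\text{ large}].
\end{aligned}$$

Then $r_i\le4p_i$, $m_i=O(p_i)$ and $v=O(\lambda)$. Put $m=\sum_im_i$.

Condition on no variable being large. The centered summands are then bounded by $1/2+O(\lambda)$. So the conditional fourth moment of $S$ is at most $(1/4+O(\lambda))v+O(\lambda^4)$. Hence:

$$E[\ell(S);\text{none large}]\ge v/3+m^2-O(\lambda^3). \tag{24}$$

In particular, $v=O(\lambda^2)$. Any sum $Z$ of variables conditioned not to be large therefore has $E[Z^2]=O(\lambda^2)$.

For $|x|>1/2$, we have $\ell(x+Z)\ge(|x|-1)^2/2-Z^2$. The outcomes with exactly one large variable thus contribute at least $w/3-O(\lambda^3)$. So $w=O(\lambda^2)$. The Cauchy-Schwarz inequality and the moment conditions now give:

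$$\sum_iE\big[\big||X_i|-1\big|;X_i\text{ large}\big]=O(\lambda^{3/2}),$$

$$\sum_i|r_i-p_i|=O(\lambda^{3/2}),\qquad m=-\sum_id_i+O(\lambda^{3/2}).$$

The outcomes with exactly two large variables, of the same sign, contribute at least:

$$\frac c2\sum_{i<j}(r_ir_j+d_id_j)-O(\lambda^{5/2}).$$

Adding (24) gives $E[\ell(S)]\ge G(r,d)-O(\lambda^{5/2})$. Replacing $r$ by $p$ and projecting each $d_i$ onto $[-p_i,p_i]$ changes $G$ by $O(\lambda^{5/2})$. This proves (23).

**Hardness**

It is NP-complete to decide whether positive integers $a_1,\dots,a_n$ can be split into two groups of equal sum (cf. Karp [5]). Let $B=\sum_ia_i$, $\epsilon=B^{-6}$ and $p_i=\epsilon a_i$.

If a split exists, the minimum in (23) is zero. Otherwise, write $d_i=\epsilon y_i$ and $g=\sum_i(a_i-|y_i|)$. Then $|\sum_iy_i|\ge1-g$ and $\sum_i(a_i^2-y_i^2)\ge g$. So the minimum is at least $\epsilon^2/2$.

The error in (23) is $O(\epsilon^2B^{-1/2})$. Computing $Z_c$ to accuracy $\epsilon^2/32$ therefore decides every instance with $B$ above an absolute constant. ■

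## 4 An Application In Finance

Suppose that, under the pricing measure, the price $Y$ of an asset at maturity is a constant plus $n$ i.i.d. increments. Only its mean $\bar\mu$ and variance $\bar\sigma^2>0$ are known, and no sign constraint is imposed. A strangle with strikes $\bar\mu-K$ and $\bar\mu+K$ pays $\max(0,|Y-\bar\mu|-K)$. In continuous time, stationary independent increments make $Y$ infinitely divisible.

**Proposition 1** *Let $K\ge\frac32\bar\sigma$ and $\lambda=\bar\sigma^2/(4K^2)$. With $n$ i.i.d. increments, the tight upper bound on the expected payoff is $KW_n(\lambda)$. If $Y$ is infinitely divisible, the following bounds hold and are tight:*

$$E[\max(0,|Y-\bar\mu|-K)]\le K\left[e^{-\lambda}\big((1+2\lambda)I_0(\lambda)+2\lambda I_1(\lambda)\big)-1\right],$$

$$P(|Y-\bar\mu|\ge2K)\le1-e^{-\lambda}I_0(\lambda).$$

*Here $I_0$ and $I_1$ are the modified Bessel functions.*

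**Proof:**

The first claim is Theorem 1(a) with $t=2K$. An infinitely divisible variable is distributed as an i.i.d. sum for every $n$, so we may let $n\to\infty$ in Theorem 1. The integral formulas give $V_n\to1-e^{-\lambda}I_0$ and $W_n'\to e^{-\lambda}(I_0+I_1)$. Now use $W_n=2\lambda W_n'-V_n$.

Equality holds when $(Y-\bar\mu)/(2K)$ is the difference of two independent Poisson variables with mean $\lambda/2$. ■

**Numerical Example:** Table 1 takes $\bar\sigma=1$. The column $n=1$ contains the bound of [10] and Chebyshev's bound.

The last row solves $V_n(1/z^2)=0.05$. It gives the smallest $z$ for which the open interval $\bar X\pm z\sigma/\sqrt n$ covers $\mu$ with probability at least 95% under every distribution with variance $\sigma^2$. The same calculation is valid at all levels of 90% and above, since $V_n(1/9)\ge1-e^{-1/9}I_0(1/9)>0.1$.

| | $n=1$ | $n=2$ | $n=5$ | $n=20$ | $n\to\infty$ |
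|---|---|---|---|---|---|
| Expected strangle payoff, $K=1.5$ | 0.1667 | 0.1644 | 0.1630 | 0.1624 | 0.1622 |
| $P(\lvert Y-\bar\mu\rvert\ge3)$ | 0.1111 | 0.1065 | 0.1040 | 0.1028 | 0.1024 |
| 95% multiplier $z$ | 4.472 | 4.429 | 4.404 | 4.391 | 4.387 |

Table 1: Tight bounds for i.i.d. sums.

The gain from the i.i.d. assumption is a few percent. Since every entry is attained, no further gain is possible without more information on the distribution.
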